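\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}

\title{Nonmonotone matrices and a sharp criterion\\
for the convergence of policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azimzadeh and Forsyth proved that policy iteration solves the Bellman
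problem of impulse control when its matrices are \emph{weakly chained
diagonally dominant Z-matrices}. The sign condition excludes high-order
interpolation and other nonmonotone discretizations. We replace it by a
criterion on bounds for the positive and negative parts of the matrices.
If the data are bounded and the suprema are attained, the criterion
implies that unmodified policy iteration converges from every initial
guess, at an explicit rate. It is sharp among criteria that use only such
bounds: if it fails, then policy iteration breaks down or cycles on some
problem that exceeds the bounds by a factor arbitrarily close to one. For
example, suppose that in each row of each transition matrix the positive
and negative entries have mass at most $\gamma$ and $\nu>0$, with
$\sigma\coloneqq\gamma+\nu<1$. Then policy iteration converges if
$\nu(1-3\sigma+4\sigma^2)<2\sigma(1-\sigma)^2$, and it can cycle if the
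reverse strict inequality holds. We apply the criterion to (a)
interpolation of any order, on fine grids, for impulses that reduce wealth
by a fixed amount, and (b) nonmonotone drift stencils under a timestep
restriction.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 65H10, 65N22, 90C40, 93E20

\section{Introduction}

An implicit scheme for a Hamilton-Jacobi-Bellman equation or
quasi-variational inequality (HJBQVI) has to solve a \emph{Bellman
problem} at every timestep.

\begin{problem*}
Given matrices $A(P)\in\R^{M\times M}$ and vectors $b(P)\in\R^M$ whose
$i$-th rows depend only on the $i$-th component of a control
$P\in\cP\coloneqq\prod_{i=1}^M\cP_i$, find $v\in\R^M$ such that
\begin{equation}\label{eq:bellman}
  F(v)\coloneqq\sup_{P\in\cP}\left\{-A(P)v+b(P)\right\}=0.
\end{equation}
\end{problem*}

In the \emph{direct control} scheme for combined stochastic and impulse
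control, $P=(w,z,\psi)$ consists of a stochastic control, an impulse, and
a vector $\psi\in\{0,1\}^M$ marking the nodes at which the controller
intervenes. With $\Psi\coloneqq\operatorname{diag}(\psi)$ and a scaling
factor $\delta>0$,
\begin{equation}\label{eq:direct}
  A(P)=(I-\Psi)(I-L(w))+\delta\Psi(I-B(z)),\qquad
  b(P)=(I-\Psi)c(w)+\delta\Psi k(z).
\end{equation}
The usual solver is Howard's \emph{policy iteration}. Extending
\cite{CMS}, Azimzadeh and Forsyth \cite[Theorem 4.3]{AF} prove that it
converges from every initial guess, in at most $|\cP|$ steps if $\cP$ is
finite. Their two structural hypotheses are a path condition (H2) and a
sign and dominance condition (H3). Together these make each $A(P)$ a
weakly chained diagonally dominant (WCDD) Z-matrix.

For Z-matrices the theory is well developed. The path condition can be
weakened by the theory of stochastic shortest paths \cite{BT91,GS}. For a
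fixed discount, $|\cP|$ can be replaced by a polynomial
\cite{Ye,HMZ,Scherrer}. The WCDD approach has been developed further in
\cite{Athesis} and carried over to impulse games in \cite{Zab}. These
results, like those of \cite{BMZ}, depend on the matrices that are
inverted having nonnegative inverses. That guarantee is lost when impulses
are interpolated by cubics, or when a drift is differenced centrally
where the diffusion degenerates.

Less is known without monotonicity. For obstacle problems, Hinterm\"uller,
Ito, and Kunisch \cite{HIK} prove global convergence for sufficiently
small perturbations of an M-matrix. For the absolute value equation
$v=|Sv+c|$, a Bellman problem with two controls per state, Griewank et al.\
\cite{GBRS} prove convergence for $\|S\|<1/3$ and construct cycles, and
Radons and Rump \cite{RR} prove convergence for $\|S\|_\infty<1/2$. For
backward differentiation schemes, \cite{BPR} obtains well-posedness from
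diagonal dominance by a fixed point iteration. We do not know of a sharp
condition for general control sets.

We give such a condition. We describe a problem by a \emph{profile}, which
bounds the positive and negative parts of the rows of $I-A(P)$, and we
determine the profiles on which policy iteration is guaranteed to
converge. The classical analysis of perturbed policy iteration
\cite[\S6.2]{BT96} compares an iterate with the solution and with its
predecessor. We instead compare every pair of iterates $v^m,v^\ell$, with a
bound that depends on the signed lag $\ell-m$. The resulting inequalities
can all be made tight on periodic orbits, and this gives the converse. The
idea of making a sufficient condition exact by passing to larger problems
with the same local structure is borrowed from the use of graph covers in
message passing \cite{RT}.

Our results, for bounded data with attained suprema, are as follows.
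\begin{itemize}
\item Two conditions on the profile, (C1) and (C2), imply that policy
  iteration converges from every initial guess. We give a rate and, for
  finite control sets, an iteration bound that is linear in
  $\sum_i|\cP_i|$ for a fixed margin in (C2)
  (Theorem~\ref{thm:main}). This contains \cite[Theorem 4.3]{AF}.
\item If either condition fails and the profile is enlarged by any factor
  greater than one, then policy iteration fails on some problem with at
  most two controls per state (Theorem~\ref{thm:converse}).
\item For entrywise bounds the criterion reduces to a quadratic matrix
  equation, and for row sum bounds to a cubic inequality
  (\S\ref{sub:explicit}).
\item Singular controls and small violations of the sign condition can be
  allowed together, provided that there is a strict supersolution and that
  the iteration starts from the value of a control
  (Theorem~\ref{thm:singular}).
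\end{itemize}
Sharpness refers to the class of problems that share a profile. Policy
iteration may well converge on an individual problem that violates the
criterion.

Section~\ref{sec:pi} recalls the algorithm and proves the basic
inequality. Section~\ref{sec:profiles} introduces profiles, and
Section~\ref{sec:main} contains the theorems listed above.
Section~\ref{sec:examples} applies them to nonmonotone schemes.

\section{Policy iteration}\label{sec:pi}

Inequalities, suprema, absolute values, and the parts
$x^{\pm}\coloneqq\max(\pm x,0)$ are taken entry by entry. In particular,
$x<y$ means strict inequality in every entry. We write $\one$ for a vector
of ones, $\|\cdot\|$ for the maximum norm and its operator norm, and
$\spr$ for the spectral radius. Each $\cP_i$ is nonempty.

\medskip
\noindent\textsc{Policy-Iteration}$(v^0)$. For $\ell=1,2,\ldots$:
\begin{enumerate}
\item choose any $P^\ell$ with
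  $-A(P^\ell)v^{\ell-1}+b(P^\ell)=F(v^{\ell-1})$;
\item solve $A(P^\ell)v^\ell=b(P^\ell)$.
\end{enumerate}

A Z-matrix has no positive entry off its diagonal. It is a nonsingular
M-matrix if it has a nonnegative inverse. Row $i$ of $(a_{ij})$ is weakly
diagonally dominant (WDD) if $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$, and
strictly so (SDD) if the inequality is strict. A matrix is WDD or SDD if
all its rows are. It is WCDD if it is WDD and every row reaches an SDD row
in the directed graph of its nonzero entries.

We keep the labels of \cite{AF} for the hypotheses. The last two refer to
\eqref{eq:direct}.
\begin{itemize}
\item[(H0)] The inverses of the nonsingular $A(P)$ are uniformly bounded.
\item[(H1)] $A$ and $b$ are bounded, and the supremum defining $F(x)$ is
  attained for every $x$.
\item[(H2)] For every $P$, each state with $\psi_i=1$ reaches a state with
  $\psi_j=0$ in the graph of $B(z)$.
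\item[(H3)] Every $I-L(w)$ is an SDD Z-matrix with positive diagonal, and
  every $I-B(z)$ is a WDD Z-matrix with diagonal entries in $[0,1]$.
\end{itemize}

We use two results from \cite{AF}, namely Theorem 3.5 and Theorem A.3.

\begin{prop}[Azimzadeh and Forsyth]\label{prop:AF}
(i) A WCDD Z-matrix with positive diagonal is a nonsingular M-matrix.
(ii) If $A$ and $b$ are bounded and the matrices $A(P)$ have nonnegative,
uniformly bounded inverses, then \eqref{eq:bellman} has exactly one
solution.
\end{prop}

We call
\[
  T(P)\coloneqq I-A(P)
\]
the \emph{transition matrix} and abbreviate $T_\ell\coloneqq T(P^\ell)$.
Multiplying row $i$ of $A$ and $b$ by a positive number that does not
depend on $P$ changes neither the solutions nor the iterates. We are
therefore free to do so before forming $T$.

\begin{lem}\label{lem:two}
Suppose that $v^\ell$ is obtained from $v^{\ell-1}$ by a step of policy
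iteration and that $A(P^m)v^m=b(P^m)$. Then
\begin{equation}\label{eq:two}
  v^m-v^\ell\le T_\ell(v^{\ell-1}-v^\ell)+T_m(v^m-v^{\ell-1}).
\end{equation}
\end{lem}

\begin{proof}
By the choice of $P^\ell$,
\[
  v^\ell=T_\ell(v^\ell-v^{\ell-1})+T_\ell v^{\ell-1}+b(P^\ell)
  \ge T_\ell(v^\ell-v^{\ell-1})+T_mv^{\ell-1}+b(P^m).
\]
Subtract this from $v^m=T_mv^m+b(P^m)$.
\end{proof}

The index $m$ may lie before or after $\ell$, and we need both cases.

\section{Profiles}\label{sec:profiles}

\begin{defn}
A profile $\Omega$ on $K$ classes is a list of nonempty compact sets
$\Omega_1,\ldots,\Omega_K\subset\R_+^K\times\R_+^K$. Problem
\eqref{eq:bellman} conforms to $\Omega$ if there is a map
$\pi\colon\{1,\ldots,M\}\to\{1,\ldots,K\}$ such that, for each $P$ and
$i$, some $(p,q)\in\Omega_{\pi(i)}$ satisfies
\[
  \sum_{j:\pi(j)=k}[T(P)]_{ij}^+\le p_k
  \quad\text{and}\quad
  \sum_{j:\pi(j)=k}[T(P)]_{ij}^-\le q_k
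  \qquad\text{for all }k.
\]
\end{defn}

A profile with one class records only row sums. At the other extreme, a
problem with bounded $A$ has its \emph{own profile}: take $K=M$ and let
$\Omega_i$ be the closure of the set of pairs formed by the $i$-th rows of
$T(P)^+$ and $T(P)^-$. We write $s\Omega$ for the profile with all pairs
multiplied by $s$.

For $x,y\in\R_+^K$ define
\[
  [G(x,y)]_k\coloneqq\max_{(p,q)\in\Omega_k}\{p\cdot x+q\cdot y\}.
\]
The map $G$ is order preserving, subadditive, and positively homogeneous.
We identify $x\in\R^K$ with $(x_{\pi(i)})_i\in\R^M$. For a conforming
problem and $d\in\R^M$,
\begin{equation}\label{eq:G}
  -y\le d\le x\quad\Longrightarrow\quad T(P)d\le G(x,y).
\end{equation}
Our first condition is:
\begin{itemize}
\item[(C1)] There is $\xi>0$ with $G(\xi,\xi)<\xi$.
\end{itemize}
It makes every $T(P)$, and hence the map $x\mapsto x+F(x)$, a contraction
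in the norm $\|x\|_\xi\coloneqq\max_i|x_i|/\xi_i$. So for bounded $b$, it
implies that every $A(P)$ is nonsingular and that \eqref{eq:bellman} has
exactly one solution. It does not imply that policy iteration converges,
as the following variant of a cyclic example in \cite{GBRS} shows.

\begin{example}\label{exa:three}
Let $1/2<\nu<1$ and consider, with indices modulo $3$,
\[
  v_i=\max\left\{-\nu v_{i+1},\;-\nu v_{i-1}-(1-\nu^2)\right\}.
\]
All matrices are SDD. If the second option is used at state $0$ only, the
linear system has the solution $(v_0,v_1,v_2)=(-1,-\nu^2,\nu)$. At this
vector the two options have the values $(\nu^3,-1)$ at state $0$,
$(-\nu^2,\nu^2+\nu-1)$ at state $1$, and $(\nu,\nu^3+\nu^2-1)$ at
state~$2$. The next control thus uses the second option at state $1$ only,
and the iteration rotates forever.
\end{example}

The second condition is stated through a recursion modelled on
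\eqref{eq:two}, in which $r$ stands for the lag $\ell-m$.

\begin{lem}\label{lem:lag}
Suppose \textup{(C1)}. For each $u\in\R_+^K$, the system
\begin{equation}\label{eq:lag}
  U_0=0,\qquad U_r=u+G(U_{r-1},U_{1-r})\quad(r\in\Zz\setminus\{0\})
\end{equation}
has exactly one bounded nonnegative solution $U(u)$. It is the
nondecreasing limit of the successive substitutions started at zero, and
it is continuous in $u$. Moreover:
\begin{enumerate}
\item[(i)] $U_1=u$, and $U_r\ge u$ for $r\ne0$;
\item[(ii)] $U_r\le U_{r+1}$ and $U_{-r}\le U_{-r-1}$ for $r\ge0$;
\item[(iii)] if $x\ge0$ and $u+G(x,x)\le x$, then $U_r\le x$ for all $r$.
\end{enumerate}
\end{lem}

\begin{proof}
If $|x-x'|\le t\xi$ and $|y-y'|\le t\xi$, then
$|G(x,y)-G(x',y')|\le tG(\xi,\xi)$. The right-hand side of \eqref{eq:lag}
is therefore an order preserving contraction in the norm
$\sup_r\|U_r\|_\xi$, with a constant independent of $u$. This proves the
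first assertions. Property (i) is immediate. The inequalities in (ii) and
(iii) hold for the zero sequence and are preserved by a substitution, so
they hold in the limit.
\end{proof}

When (C1) holds, we can state:
\begin{itemize}
\item[(C2)] There are $u>0$ and $\theta\in(0,1)$ with
  $G(u,U_{-1}(u))\le\theta u$.
\end{itemize}
If $q=0$ for every pair in the profile, then $G$ does not depend on its
second argument and (C2) reduces to (C1).

\section{The Bellman problem without monotonicity}\label{sec:main}

\subsection{Convergence of policy iteration}

\begin{thm}\label{thm:main}
Suppose \textup{(H1)} and that \eqref{eq:bellman} conforms to a profile
satisfying \textup{(C1)} and \textup{(C2)}. Let
$\kappa\coloneqq1/(1-\theta)$. Then every $A(P)$ is nonsingular and
\eqref{eq:bellman} has a unique solution $v$. For every initial guess and
every choice of maximizers, \textsc{Policy-Iteration} satisfies
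\begin{equation}\label{eq:rate}
  \|v-v^\ell\|_u\le\kappa^3(1-\kappa^{-2})^\ell\,\|v^1-v^0\|_u.
\end{equation}
If $N\coloneqq\sum_i|\cP_i|$ is finite, then $v^\ell=v$ for all
\[
  \ell\ge\min\left\{|\cP|,\;
  1+(N-M)\left\lceil\kappa^2\log(4\kappa^5)\right\rceil\right\}.
\]
\end{thm}

\begin{proof}
Nonsingularity and unique solvability follow from (C1). Write
$U\coloneqq U(u)$ and $\beta\coloneqq1-\kappa^{-2}$. Since $U_{-1}\ge u$,
(C2) gives $G(u,u)\le\theta u$. Consequently $\|T(P)\|_u\le\theta$, and
Lemma~\ref{lem:lag}(iii) gives $U_r\le\kappa u$.

Fix $J\ge1$. For $0\le n\le J$, let $a_n$ be the least $a\ge0$ such that
\[
  v^m-v^\ell\le aU_{\ell-m}\qquad\text{for all }n\le\ell,m\le J.
\]
It is finite because $U_r\ge u>0$ for $r\neq0$. Let $n<\ell,m\le J$ with
$r\coloneqq\ell-m\ne0$. Then
\[
  -a_nU_{-1}\le v^{\ell-1}-v^\ell\le a_nu
  \quad\text{and}\quad
  -a_nU_{1-r}\le v^m-v^{\ell-1}\le a_nU_{r-1}.
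\]
By \eqref{eq:two}, \eqref{eq:G}, (C2), and \eqref{eq:lag},
\[
  v^m-v^\ell\le a_n\left(G(u,U_{-1})+G(U_{r-1},U_{1-r})\right)
  \le a_n\left(U_r-u/\kappa\right)\le\beta a_nU_r.
\]
Hence $a_{n+1}\le\beta a_n$.

Next we bound $a_0$ independently of $J$. Let $d\coloneqq\|v^1-v^0\|_u$.
For $1\le m\le J$, Lemma~\ref{lem:lag}(i) and (ii) give
\begin{align*}
  v^m-v^0&\le a_1U_{1-m}+du\le(a_1+d)U_{-m},\\
  v^0-v^m&\le du+a_1U_{m-1}\le(a_1+d)U_m.
\end{align*}
Thus $a_0\le a_1+d\le\beta a_0+d$, so that $a_0\le\kappa^2d$. As $J$ is
arbitrary,
\[
  \|v^m-v^\ell\|_u\le\kappa^3\beta^\ell d\qquad\text{for all }m\ge\ell.
\]
The iterates therefore converge. Their limit is $v$, since $F$ is
continuous and $F(v^{\ell-1})=A(P^\ell)(v^\ell-v^{\ell-1})\to0$. This
proves \eqref{eq:rate}.

Now let $\cP$ be finite. Once an iterate equals $v$, so do all later ones.
Some control satisfies $A(P)v=b(P)$. If $v^{|\cP|}\ne v$, that control is
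not among $P^1,\ldots,P^{|\cP|}$, so two of these coincide. Repeating the
choices made between them gives a periodic run that avoids $v$,
contradicting \eqref{eq:rate}.

The second bound uses the elimination argument of \cite{Ye,HMZ,Scherrer}.
We have $\|A(P)\|_u\le2$ and $\|A(P)^{-1}\|_u\le\kappa$, whence
\[
  \|v^{\ell+1}-v^\ell\|_u\le\kappa\|F(v^\ell)\|_u\le2\kappa\|v-v^\ell\|_u.
\]
For $\ell\ge1$ define the slack
$s^\ell\coloneqq A(P^\ell)v-b(P^\ell)=A(P^\ell)(v-v^\ell)\ge0$. Applying
\eqref{eq:rate} with initial guess $v^\ell$ yields
$\|s^{\ell+n}\|_u\le4\kappa^5\beta^n\|s^\ell\|_u$. The factor is less than
one for $n\ge n_0\coloneqq\lceil\kappa^2\log(4\kappa^5)\rceil$. Suppose
$v^\ell\ne v$ and let $i$ attain $\|s^\ell\|_u>0$. Since $s_i^\ell$
depends only on $P_i^\ell$, this member of $\cP_i$ is never chosen from
step $\ell+n_0$ on. Each state has a control with zero slack, so at most
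$N-M$ controls can be eliminated. Hence $v^{1+(N-M)n_0}=v$.
\end{proof}

\begin{rem}
Convergence does not require the suprema to be attained. If step $\ell$
maximizes each row up to an error $\epsilon^\ell\to0$, then
$\epsilon^\ell\one$ is added to the right-hand side of \eqref{eq:two}. We
obtain $a_{n+1}\le\beta a_n+\|\one\|_u\sup_{\ell>n}\epsilon^\ell$, and the
same proof shows $v^\ell\to v$.
\end{rem}

\subsection{Failure of policy iteration}

The next construction generalizes Example~\ref{exa:three}. For each class
and each pair of times $(\ell,m)$ it creates a state whose value is lowest
at time $\ell$ and highest at time $m$.

\begin{thm}\label{thm:converse}
Let $\Omega$ be a profile and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] If \textup{(C1)} fails, some problem conforming to $\Omega$ has
  a single control, whose matrix is singular.
\item[(ii)] If \textup{(C1)} holds and \textup{(C2)} fails, some problem
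  conforming to $(1+\epsilon)\Omega$ has the following properties. It has
  at most two controls per state, nonsingular matrices, and a unique
  solution. From a suitable initial guess, the maximizer at every step of
  \textsc{Policy-Iteration} is unique, and the iterates are periodic and
  not constant.
\end{enumerate}
\end{thm}

\begin{proof}
Call a pair $(\Gamma,\Delta)$ of $K\times K$ matrices a \emph{selection}
if, for each $k$, their $k$-th rows form a member of $\Omega_k$. For any
$x,y\ge0$, some selection has $\Gamma x+\Delta y=G(x,y)$.

(i) By Lemma~\ref{lem:eigen}, there are a nonzero $x\ge0$, a number
$\lambda\ge1$, and a selection with $(\Gamma+\Delta)x=\lambda x$. The
transition matrix
\[
  T\coloneqq\frac1\lambda
  \begin{pmatrix}\Gamma&-\Delta\\-\Delta&\Gamma\end{pmatrix}
\]
conforms to $\Omega$ and fixes $(x,-x)$, so $I-T$ is singular.

(ii) Choose $s\in(1,1+\epsilon]$ with $sG(\xi,\xi)<\xi$. Our problem will
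conform to $s\Omega$, which satisfies (C1). Its matrices will thus be
nonsingular and its solution unique.

\emph{Step 1: a positive eigenvector.} By Lemma~\ref{lem:eigen}, there are
a nonzero $u\ge0$ and $\lambda\ge1$ with $G(u,U_{-1}(u))=\lambda u$. Let
$S$ be the support of $u$. If $k\notin S$, then $[G(u,u)]_k=0$, so both
members of each pair in $\Omega_k$ vanish on $S$. By induction over the
substitutions in Lemma~\ref{lem:lag}, every $U_r(u)$ vanishes outside $S$.
Deleting the classes and coordinates outside $S$ therefore preserves the
eigenvector equation and the inequality $sG(\xi,\xi)<\xi$. A problem that
conforms to the reduced profile also conforms to the original one. So we
may assume $u>0$, and then $sG(u,U_{-1}(u))>u$.

\emph{Step 2: a finite period.} For $n\ge2$, let $V$ solve \eqref{eq:lag}
with $\Zz$ replaced by $\Zz_n\coloneqq\Zz/n\Zz$. It is again the
nondecreasing limit of substitutions started at zero. The $j$-th
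substitution at the index $-1$ involves only indices with $|r|\le j+1$. It
is therefore the same on $\Zz$ and on $\Zz_n$ when $n>j+1$. Hence we can
fix $n$ so large that
\begin{equation}\label{eq:super}
  sG(u,V_{-1})>u.
\end{equation}
For $r\in\Zz_n\setminus\{0\}$ choose a selection with
\begin{equation}\label{eq:V}
  V_r=u+\Gamma_rV_{r-1}+\Delta_rV_{1-r}.
\end{equation}

\emph{Step 3: the orbit.} For $\ell,m\in\Zz_n$ we define functions
$f_{\ell,m}\colon\Zz_n\to\R^K$ of a time $t$. Let $f_{m,m}\coloneqq0$. For
$\ell\ne m$, require
\begin{align}
  g_{\ell,m}(t)&\coloneqq
    \Gamma_{\ell-m}f_{\ell-1,m}(t)-\Delta_{\ell-m}f_{m,\ell-1}(t),
    \label{eq:g}\\
  f_{\ell,m}(t)&=
  \begin{cases}
    g_{\ell,m}(t)&\text{if }t\ne\ell,\\
    g_{\ell,m}(\ell-1)-u&\text{if }t=\ell.
  \end{cases}\label{eq:f}
\end{align}
By (C1), this is a fixed point equation for a contraction, so it has a
unique solution. We claim that for all $\ell$, $m$, and $t$,
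\begin{equation}\label{eq:forder}
  f_{\ell,m}(\ell)\le f_{\ell,m}(t)\le f_{\ell,m}(m).
\end{equation}
If a family $f$ satisfies \eqref{eq:forder}, then \eqref{eq:g} gives
\begin{equation}\label{eq:gorder}
  g_{\ell,m}(\ell-1)\le g_{\ell,m}(t)\le g_{\ell,m}(m),
\end{equation}
so the right-hand side of \eqref{eq:f} satisfies \eqref{eq:forder} too.
Iterating from the zero family proves the claim. It follows from
\eqref{eq:f} and \eqref{eq:gorder} that
\begin{equation}\label{eq:dip}
  f_{\ell,m}(t)\ge f_{\ell,m}(\ell)+u\qquad(\ell\ne m,\ t\ne\ell).
\end{equation}
The amplitudes $D_{\ell,m}\coloneqq f_{\ell,m}(m)-f_{\ell,m}(\ell)$ satisfy
$D_{m,m}=0$ and
\[
  D_{\ell,m}=u+\Gamma_{\ell-m}D_{\ell-1,m}+\Delta_{\ell-m}D_{m,\ell-1}
  \qquad(\ell\ne m).
\]
By (C1) this system has only one solution, so \eqref{eq:V} shows that
$D_{\ell,m}=V_{\ell-m}$.

\emph{Step 4: auxiliary functions.} By \eqref{eq:super}, there is a pair
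$(\Gamma,\Delta)$, equal to $s$ times a selection, with
$\Gamma u+\Delta V_{-1}>u$. Since $\Gamma\xi<\xi$, we have
$(I-\Gamma)^{-1}\ge I$. The matrix $Q\coloneqq(I-\Gamma)^{-1}\Delta\ge0$
thus satisfies $QV_{-1}>u$. In particular it has no zero row, so $Qu>0$.
Let $y_\ell(t)\coloneqq-Qf_{\ell-1,\ell}(t)$, so that
\begin{equation}\label{eq:y}
  y_\ell(t)=\Gamma y_\ell(t)-\Delta f_{\ell-1,\ell}(t).
\end{equation}
Step 3 gives
\begin{equation}\label{eq:ydrop}
  y_\ell(\ell-1)-y_\ell(\ell)=QV_{-1},\qquad
  y_\ell(\ell-1)-y_\ell(t)\ge Qu\quad(t\ne\ell-1).
\end{equation}
Choose $c_k\in(0,1)$ slightly larger than $u_k/[QV_{-1}]_k$, so that
\begin{equation}\label{eq:eta}
  0<\eta_k\coloneqq c_k[QV_{-1}]_k-u_k<c_k[Qu]_k.
\end{equation}

\emph{Step 5: the problem.} The unknowns are vectors $X_{\ell,m}\in\R^K$
for $\ell\ne m$ and $Y_\ell\in\R^K$. Their $k$-th entries belong to class
$k$. With the convention $X_{m,m}=0$, the equations are
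\begin{align*}
  Y_\ell&=\Gamma Y_\ell-\Delta X_{\ell-1,\ell},\\
  [X_{\ell,m}]_k&=\max\Big\{
    [\Gamma_{\ell-m}X_{\ell-1,m}-\Delta_{\ell-m}X_{m,\ell-1}]_k,\;
    c_k[\Gamma Y_\ell-\Delta X_{\ell-1,\ell}]_k+b_{\ell,m,k}\Big\},
\end{align*}
where $b_{\ell,m,k}\coloneqq[f_{\ell,m}(\ell)]_k-c_k[y_\ell(\ell)]_k$. This
Bellman problem conforms to $s\Omega$.

Let $v(t)$ be the vector with $X_{\ell,m}=f_{\ell,m}(t)$ and
$Y_\ell=y_\ell(t)$. Fix $(\ell,m,k)$. At $v(t)$, the first option in the
maximum equals $[g_{\ell,m}(t)]_k$. By \eqref{eq:y}, the second equals
$e(t)\coloneqq c_k[y_\ell(t)]_k+b_{\ell,m,k}$. We have
$e(\ell)=[f_{\ell,m}(\ell)]_k$, so \eqref{eq:f} and \eqref{eq:ydrop} give
\[
  e(\ell-1)=[g_{\ell,m}(\ell-1)]_k+\eta_k>[g_{\ell,m}(\ell-1)]_k.
\]
For $t\ne\ell-1$, we use \eqref{eq:ydrop}, \eqref{eq:eta}, and
\eqref{eq:gorder} in turn to get
\[
  e(t)\le e(\ell-1)-c_k[Qu]_k<[g_{\ell,m}(\ell-1)]_k\le[g_{\ell,m}(t)]_k.
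\]
The maximizer at $v(t)$ is therefore unique, and it uses the second option
exactly at the states with $\ell=t+1$. By \eqref{eq:f}, \eqref{eq:y}, and
the value of $e(\ell)$, the vector $v(t+1)$ solves the corresponding
linear system. Policy iteration started at $v(0)$ thus produces
$v(1),v(2),\ldots$. This sequence is periodic, and it is not constant by
\eqref{eq:dip}.
\end{proof}

\begin{cor}[Characterization]\label{cor:char}
For a profile $\Omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ satisfies \textup{(C1)} and \textup{(C2)};
\item[(ii)] for some $\epsilon>0$, \textsc{Policy-Iteration} is
  well-defined and converges from every initial guess on every problem
  that satisfies \textup{(H1)} and conforms to $(1+\epsilon)\Omega$;
\item[(iii)] statement (ii) holds when restricted to problems with at most
  two controls per state.
\end{enumerate}
\end{cor}

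\begin{proof}
Suppose (i). For $s$ near $1$, the maps \eqref{eq:lag} associated with
$s\Omega$ are uniformly contractive and continuous in $s$. Their fixed
points are thus continuous in $s$. Since (C1) and (C2) amount to finitely
many strict inequalities, they persist for some $s>1$, and
Theorem~\ref{thm:main} gives (ii). Clearly (ii) implies (iii), and (iii)
implies (i) by Theorem~\ref{thm:converse}.
\end{proof}

\subsection{Explicit forms of the criterion}\label{sub:explicit}

We first check that the criterion covers the setting of \cite{AF},
together with an explicit neighbourhood of it.

\begin{cor}\label{cor:almost}
Suppose \textup{(H1)} and that $A(P)=Z(P)+E(P)$, where the $i$-th row of
each term depends only on $P_i$. Suppose that each $Z(P)$ is a nonsingular
M-matrix with diagonal entries at most $\alpha$, that
$\|Z(P)^{-1}\|\le H$, and that $\|E(P)\|\le\nu$. If
\begin{equation}\label{eq:almost}
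  \nu H(1+\alpha H)<1,
\end{equation}
then, after $A$ and $b$ are divided by $\alpha$, the problem's own profile
satisfies \textup{(C1)} and \textup{(C2)}.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:AF}(ii), there is $\tau$ with
$\inf_PZ(P)\tau=\one$. Then $\tau\ge Z(P)^{-1}\one>0$ for any $P$, and
controls that approach the infimum show $\tau\le H\one$. Since
$I-Z(P)/\alpha\ge0$, every $y\ge\tau$ satisfies
\[
  G(\tau,y)\le\tau-\alpha^{-1}\left(1-\nu\|y\|\right)\one.
\]
Taking $y=\tau$ gives (C1). With $t\coloneqq\alpha H/(1-\nu H)$, it also
gives $\tau+G(t\tau,t\tau)\le t\tau$. Hence
$\tau\le U_{-1}(\tau)\le t\tau$ by Lemma~\ref{lem:lag}. Condition
\eqref{eq:almost} says that $\nu tH<1$, so taking $y=U_{-1}(\tau)$ gives
(C2).
\end{proof}

Under (H0)--(H3), the matrices \eqref{eq:direct} are WCDD Z-matrices with
positive diagonal. By Proposition~\ref{prop:AF}(i), the corollary then
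applies with $\nu=0$. In that case the iterates are nondecreasing from
$v^1$ on, since $A(P^{\ell+1})(v^{\ell+1}-v^\ell)=F(v^\ell)\ge0$. This
recovers \cite[Theorem 4.3]{AF}.

Next, suppose that each $\Omega_k$ is a single pair, so that
$G(x,y)=\Gamma x+\Delta y$ for two nonnegative matrices. For $K=M$, this
describes the entrywise bounds $-\Delta\le T(P)\le\Gamma$.

\begin{prop}\label{prop:riccati}
Let $G(x,y)=\Gamma x+\Delta y$ and $\Sigma\coloneqq\Gamma+\Delta$. Then
\textup{(C1)} holds if and only if $\spr\Sigma<1$. In that case
\begin{equation}\label{eq:riccati}
  X=(\Delta+\Gamma X)(\Gamma+\Delta X)
\end{equation}
has a least nonnegative solution $X$, and \textup{(C2)} holds if and only
if
\[
  \spr\left(\Gamma+\Delta(I-X\Sigma)(I-\Sigma)^{-1}\right)<1.
\]
\end{prop}

\begin{proof}
A nonnegative matrix $W$ has $\spr W<1$ exactly when $Wx<x$ for some
$x>0$. This proves the first claim. Substitution in \eqref{eq:riccati},
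started at zero, is nondecreasing and preserves $X\xi\le\xi$. It therefore
converges to the least nonnegative solution. Let
$W\coloneqq\Gamma+\Delta X$ and $c\coloneqq(I-\Sigma)^{-1}u$, and for
$r\ge1$ put
\[
  U_r\coloneqq c-W^{r-1}\Sigma c,\qquad
  U_{-r}\coloneqq c-XW^{r-1}\Sigma c.
\]
This sequence is bounded because $W\xi\le\xi$. We have $U_1=u$ and, for
$r\ge1$,
\begin{align*}
  u+\Gamma U_r+\Delta U_{-r}&=c-W^r\Sigma c=U_{r+1},\\
  u+\Gamma U_{-r-1}+\Delta U_{r+1}
    &=c-(\Gamma X+\Delta)W^r\Sigma c=U_{-r}.
\end{align*}
The system \eqref{eq:lag} is now linear and is a contraction on all
bounded sequences, so this sequence is $U(u)$. Thus $G(u,U_{-1}(u))$ is
the product of $u$ with the matrix in the statement. That matrix is
nonnegative, since it maps $\R_+^K$ into itself, and the second claim
follows.
\end{proof}

\begin{cor}\label{cor:rows}
Consider problems satisfying \textup{(H1)}.
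\begin{enumerate}
\item[(i)] Let $\gamma\ge0$, $\nu>0$, and $\sigma\coloneqq\gamma+\nu<1$.
  Suppose $\|T(P)^+\|\le\gamma$ and $\|T(P)^-\|\le\nu$ for all $P$. Policy
  iteration converges from every initial guess if
  \begin{equation}\label{eq:cubic}
    \nu(1-3\sigma+4\sigma^2)<2\sigma(1-\sigma)^2.
  \end{equation}
  If the reverse strict inequality holds, it cycles on some such problem.
\item[(ii)] Suppose $\|T(P)\|\le\sigma<1$ for all $P$. Policy iteration
  converges from every initial guess if $\sigma<1/2$. If $\sigma>1/2$, it
  cycles on some such problem.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Apply Proposition~\ref{prop:riccati} with $K=1$. Here $X\in[0,1)$ is
the root of
\[
  p(x)\coloneqq\gamma\nu(1-x)^2-(1-\sigma^2)x,
\]
which is strictly decreasing on $(-\infty,1]$. Condition (C2) reads
$\gamma+\nu(1-\sigma X)/(1-\sigma)<1$. This is the same as
$X>x_0\coloneqq1-(1-\sigma)^2/(\nu\sigma)$, and hence as $p(x_0)>0$. Using
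$\gamma=\sigma-\nu$, we compute
\begin{align*}
  \frac{\nu\sigma^2}{1-\sigma}\,p(x_0)
  &=\gamma(1-\sigma)^3-\sigma(1+\sigma)\left(\nu\sigma-(1-\sigma)^2\right)\\
  &=2\sigma(1-\sigma)^2-\nu(1-3\sigma+4\sigma^2).
\end{align*}
So (C2) is equivalent to \eqref{eq:cubic}. If the reverse strict
inequality holds, it also holds for $(\gamma,\nu)/(1+\epsilon)$ with
$\epsilon$ small, and Theorem~\ref{thm:converse}(ii) applies to that
profile.

(ii) Take $\Omega_1\coloneqq\{(p,q)\in\R_+^2:p+q\le\sigma\}$, so that
$G(x,y)=\sigma\max(x,y)$. Then $U_r=u/(1-\sigma)$ for $r\notin\{0,1\}$,
and (C2) reads $\sigma/(1-\sigma)<1$. Example~\ref{exa:three} supplies the
cycle.
\end{proof}

Part (ii) extends the threshold $1/2$ of \cite{RR} from absolute value
equations to arbitrary control sets. Part (i) shows that the constant $1$
on the right of \eqref{eq:almost} cannot be increased. To see this, take
$Z=I-T^+$, $\alpha=1$, $\gamma=1-1/H$, and $\nu=c/(H(1+H))$ with $c>1$. As
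$H\to\infty$, the ratio of the left side of \eqref{eq:cubic} to the right
side tends to $c$, so cycles occur. In particular, arbitrarily small
entries of the wrong sign can destroy convergence for SDD matrices.

\subsection{Singular controls}

Condition (C1), like (H2), rules out singular matrices. In
\cite[Theorem 4.10]{AF}, singular controls are deleted by an argument
specific to each problem. For Z-matrices, it is known from stochastic
shortest path theory that a suitable initialization avoids them
\cite{BT91,GS}. We show that this remains true under a perturbation of
arbitrary sign. The proof adapts the estimate of \cite[\S6.2]{BT96} to
\eqref{eq:two}, and we do not claim that the constant is sharp.

\begin{thm}\label{thm:singular}
Suppose \textup{(H1)} and that $A(P)=Z(P)+E(P)$, where $\|E(P)\|\le\nu$
and $Z(P)$ is a possibly singular WDD Z-matrix with diagonal entries in
$[0,\alpha]$, $\alpha>0$. Suppose there are $\bar v$ and $c>0$ with
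$F(\bar v)\le-c\one$. Let $v^0$ satisfy $A(P^0)v^0=b(P^0)$ for some $P^0$,
and put $R\coloneqq\|\bar v-v^0\|$ and $H\coloneqq4R/c$. If
$\nu H(1+\alpha H)\le1/4$, then \textsc{Policy-Iteration} meets no
singular matrix, and
\[
  \|v-v^\ell\|\le4R\cdot2^{-\lfloor\ell/\lceil4\alpha H\rceil\rfloor},
\]
where $v$ is the unique solution of \eqref{eq:bellman} with
$\|\bar v-v\|\le2R$.
\end{thm}

\begin{proof}
Dividing $A$ and $b$ by $\alpha$ replaces $(\nu,H)$ by
$(\nu/\alpha,\alpha H)$. We may thus assume $\alpha=1$. Let $\mathcal B$
be the closed ball of radius $2R$ about $\bar v$.

Suppose that $x\in\mathcal B$ and $A(P)x\le b(P)$. Then
$y\coloneqq\bar v-x$ satisfies
$Z(P)y\ge(c-2\nu R)\one\ge(c/2)\one$. We claim that $Z(P)$ is WCDD.
Otherwise, the rows that reach no SDD row form a nonempty set. Each of
them sums to zero and is supported in that set. At an index $i$ minimizing
$y$ over the set we would have $[Z(P)y]_i\le0$, a contradiction. A WCDD
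matrix has no zero on its diagonal, so Proposition~\ref{prop:AF}(i)
applies. It gives
\begin{equation}\label{eq:inv}
  Z(P)^{-1}\ge0\quad\text{and}\quad Z(P)^{-1}\one\le2y/c\le H\one.
\end{equation}
As $\nu H\le1/4$, the matrix $A(P)$ is nonsingular, and
\begin{equation}\label{eq:nearly}
  A(P)d\ge0\quad\Longrightarrow\quad d\ge-\tfrac14\|d\|\one.
\end{equation}

Assume inductively that $v^0,\ldots,v^{J-1}\in\mathcal B$. For
$1\le\ell\le J$ we have $F(v^{\ell-1})\ge0$, and hence
$A(P^\ell)v^{\ell-1}\le b(P^\ell)$. So \eqref{eq:inv} and
\eqref{eq:nearly} hold for $P^0,\ldots,P^J$, and $v^J$ is defined. Let
$S_\ell\coloneqq I-Z(P^\ell)\ge0$ and
$D_n\coloneqq\max_{n\le\ell,m\le J}\|v^m-v^\ell\|$. For $n<\ell\le J$, the
vector $d\coloneqq v^{\ell-1}-v^\ell$ satisfies
$d\le T_\ell d\le S_\ell d+\nu D_n\one$. Therefore
$d\le\nu D_n(I-S_\ell)^{-1}\one$, and
\[
  T_\ell d\le\nu D_n\left(S_\ell(I-S_\ell)^{-1}+I\right)\one
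  =\nu D_n(I-S_\ell)^{-1}\one\le\nu HD_n\one.
\]
For $n\le m\le J$, inequality \eqref{eq:two} now gives
$v^m-v^\ell\le\nu(1+H)D_n\one+S_m(v^m-v^{\ell-1})$. Iterating in $\ell$
and using \eqref{eq:inv},
\begin{equation}\label{eq:iter}
  v^m-v^\ell\le\tfrac14D_n\one+S_m^{\ell-n}(v^m-v^n).
\end{equation}

Suppose $r\coloneqq\|\bar v-v^J\|>2R$. Then $D_0\le2r$, and
\eqref{eq:iter} with $m=n=0$ gives $\bar v-v^J\le(R+r/2)\one<r\one$. On
the other hand, \eqref{eq:nearly} gives $\bar v-v^J\ge-(r/4)\one$. This
contradicts the definition of $r$, so all iterates are defined and lie in
$\mathcal B$.

Since $S_m\one\le\one$, we have
$jS_m^j\one\le\sum_{i\ge0}S_m^i\one\le H\one$. Hence \eqref{eq:iter}
yields $D_{n+\lceil4H\rceil}\le D_n/2$, while $D_0\le4R$ for every $J$.
The iterates converge at the stated rate, and their limit solves
\eqref{eq:bellman} as in Theorem~\ref{thm:main}. Finally, let
$v,v'\in\mathcal B$ be solutions. Applying \eqref{eq:nearly} with a
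maximizer at each of them gives $\|v-v'\|\le\|v-v'\|/4$, so $v=v'$.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the direct control scheme. Let $\Delta t$ be the timestep,
$h$ the grid spacing, $\rho\ge0$ the discount rate, and $\cL_h(w)$ the
discretized generator. Each row of $A(P)$ is the corresponding row of
\begin{equation}\label{eq:rows}
  I+\Delta t\left(\rho I-\cL_h(w)\right)\quad(\psi_i=0)
  \qquad\text{or}\qquad
  \delta\left(I-B(z)\right)\quad(\psi_i=1).
\end{equation}
We assume (H1). The statements below concern the solution of the discrete
equations. They say nothing about convergence of the scheme to a viscosity
solution.

\subsection{High-order interpolation of impulses}

With high-order interpolation, $B(z)$ has negative entries and
$\|B(z)\|>1$. Both the sign condition and the diagonal dominance in (H3)
then fail.

\begin{prop}\label{prop:interp}
Suppose that the off-diagonal entries of $\cL_h(w)$ are nonnegative and
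that $\delta\ge1$. Let $\alpha\ge\delta$ bound the diagonal entries of the
first matrix in \eqref{eq:rows}. Suppose there are $\varphi>0$ and
$0\le\eta<1/(2\alpha)$ such that, for all $w$ and $z$,
\[
  \Delta t\,\cL_h(w)\varphi\le\varphi/2
  \quad\text{and}\quad
  [\,|B(z)|\varphi\,]_i\le\eta\varphi_i
  \text{ wherever }\psi_i=1\text{ is allowed}.
\]
Then the scheme has a unique solution, and \textsc{Policy-Iteration}
converges to it from every initial guess.
\end{prop}

\begin{proof}
Divide by $\alpha$ and use the problem's own profile. A row of $T(P)$ with
$\psi_i=0$ is nonnegative, and its product with $\varphi$ is at most
$(1-1/(2\alpha))\varphi_i$. For a row with $\psi_i=1$ and any $t\ge1$,
\begin{equation}\label{eq:imp}
  [T(P)^+\varphi+tT(P)^-\varphi]_i
  \le\left(1-\frac{\delta}{\alpha}(1-t\eta)\right)\varphi_i.
\end{equation}
Since $\delta\ge1$ and $\eta<1/2$, taking $t=1$ shows that
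$G(\varphi,\varphi)\le(1-1/(2\alpha))\varphi$. This is (C1), and
Lemma~\ref{lem:lag}(iii) gives $U_{-1}(\varphi)\le2\alpha\varphi$. Taking
$t=2\alpha$ in \eqref{eq:imp} now gives (C2).
\end{proof}

\begin{example}
In the consumption problem with transaction costs of \cite[\S6.2]{AF},
every impulse lowers total wealth by at least the fixed cost $C>0$. Let
$\omega_i$ be the wealth at node $i$. Write
$[\cL_h(w)x]_i=\sum_j\lambda_{ij}(w)(x_j-x_i)$ with $\lambda_{ij}\ge0$.
Assume that, for a constant $c_0$ independent of $h$, $i$, and $w$,
\[
  \sum_j\lambda_{ij}\le\frac{c_0}{h^2},\qquad
  \sum_j\lambda_{ij}(\omega_j-\omega_i)\le c_0,\qquad
  \sum_j\lambda_{ij}(\omega_j-\omega_i)^2\le c_0,
\]
and that $|\omega_j-\omega_i|\le c_0h$ whenever $\lambda_{ij}>0$. Upwind
differences on a uniform grid over the truncated domain have these
properties. Interpolate the impulses by any rule that uses nodes within
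$O(h)$ of the target and has $\|B(z)\|\le\Lambda$, with $\Lambda$
independent of $h$. Local polynomial interpolation of any fixed degree is
such a rule.

Take $\Delta t$ proportional to $h$ and $\delta$ proportional to
$1/\Delta t$, as in \cite{AF}. We can then choose $\alpha=O(1/h)$. Put
$\mu\coloneqq(4c_0\Delta t)^{-1/2}$ and
$\varphi_i\coloneqq e^{\mu\omega_i}$. For small $h$ we have
$1\le\mu\le1/(c_0h)$. Since $e^t-1\le t+t^2$ for $|t|\le1$,
\[
  \Delta t\,\cL_h(w)\varphi\le\Delta t\,c_0(\mu+\mu^2)\varphi\le\varphi/2.
\]
For small $h$, every node $j$ used by an impulse from $i$ has
$\omega_j\le\omega_i-C/2$. We may thus take $\eta=\Lambda e^{-\mu C/2}$,
which tends to zero faster than any power of $h$. By
Proposition~\ref{prop:interp}, policy iteration converges from every
initial guess on all sufficiently fine grids, with no control removed.
\end{example}

\subsection{Nonmonotone drift stencils}

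Suppose there are no impulses and that both the drift and a possibly
degenerate diffusion are controlled, with bounded coefficients. Discretize
the diffusion monotonically and the drift by any fixed stencil, such as
central or second-order one-sided differences. Let $E(P)$ be the
contribution of the drift to $A(P)$. Then $Z(P)\coloneqq A(P)-E(P)$ is a
Z-matrix with row sums at least one. In Corollary~\ref{cor:almost} we can
therefore take
\[
  H=1,\qquad\nu=c_0\Delta t/h,\qquad\alpha=1+c_0\Delta t/h^2
\]
for some constant $c_0$. For $h\le1$, condition \eqref{eq:almost} holds
whenever $\Delta t\le h^{3/2}/(3c_0)$. Global convergence is thus
guaranteed for timesteps of larger order than the explicit limit
$\Delta t=O(h^2)$.

\section{Concluding remarks}

The hypotheses of \cite{AF} serve two purposes, which separate once
entries of either sign are allowed. Condition (C1) makes the Bellman
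problem well-posed, and (C2) makes policy iteration converge. By
Corollary~\ref{cor:char}, no hypothesis stated in terms of a profile can
cover more, except possibly on the boundary of the region that these
conditions define. We have not decided the boundary case, for instance
equality in \eqref{eq:cubic}.

The rate \eqref{eq:rate} has not been optimized. For discounted Markov
decision processes, the iteration bound of \cite{Scherrer} is smaller than
ours by a factor of order $\kappa$. Finally, the cycles of
Theorem~\ref{thm:converse} may need many states. For a fixed number of
states or a fixed stencil, convergence may hold on a larger region.

\appendix

\section{An eigenvector lemma}

The following is a standard argument of nonlinear Perron-Frobenius theory
(see \cite{LN}).

\begin{lem}\label{lem:eigen}
Let $\Theta\colon\R_+^K\to\R_+^K$ be continuous, and suppose that no $x>0$
satisfies $\Theta(x)<x$. Then $\Theta(x)=\lambda x$ for some nonzero
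$x\ge0$ and some $\lambda\ge1$.
\end{lem}

\begin{proof}
For $\epsilon>0$, apply Brouwer's theorem on the unit simplex to the map
that sends $x$ to $\Theta(x)+\epsilon\one$, normalized to have sum one.
This gives a point $x^\epsilon>0$ of the simplex with
$\Theta(x^\epsilon)+\epsilon\one=\lambda^\epsilon x^\epsilon$. The
hypothesis forces $\lambda^\epsilon>1$. The numbers $\lambda^\epsilon$
stay bounded as $\epsilon\to0$, and we pass to the limit along a
subsequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Athesis} P.~Azimzadeh. \emph{Impulse Control in Finance:
Numerical Methods and Viscosity Solutions}. PhD thesis, University of
Waterloo, 2017. arXiv:1712.01647.

\bibitem{AF} P.~Azimzadeh and P.~A. Forsyth. Weakly chained matrices,
policy iteration, and impulse control. \emph{SIAM J. Numer. Anal.},
54:1341--1364, 2016. Numbering follows arXiv:1510.03928.

\bibitem{BT91} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of
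stochastic shortest path problems. \emph{Math. Oper. Res.}, 16:580--595,
1991.

\bibitem{BT96} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic
Programming}. Athena Scientific, 1996.

\bibitem{BMZ} O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence
results for Howard's algorithm. \emph{SIAM J. Numer. Anal.},
47:3001--3026, 2009.

\bibitem{BPR} O.~Bokanowski, A.~Picarelli, and C.~Reisinger. Stability and
convergence of second order backward differentiation schemes for parabolic
Hamilton-Jacobi-Bellman equations. \emph{Numer. Math.}, 148:187--222,
2021.

\bibitem{CMS} J.-P. Chancelier, M.~Messaoud, and A.~Sulem. A policy
iteration algorithm for fixed point problems with nonexpansive operators.
\emph{Math. Methods Oper. Res.}, 65:239--259, 2007.

\bibitem{GBRS} A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel.
Solving piecewise linear systems in abs-normal form. \emph{Linear Algebra
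Appl.}, 471:500--530, 2015.

\bibitem{GS} M.~Guillot and G.~Stauffer. The stochastic shortest path
problem: a polyhedral combinatorics perspective. \emph{European J. Oper.
Res.}, 285:148--158, 2020. arXiv:1702.03186.

\bibitem{HMZ} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy
iteration is strongly polynomial for 2-player turn-based stochastic games
with a constant discount factor. \emph{J. ACM}, 60(1), 2013.

\bibitem{HIK} M.~Hinterm\"uller, K.~Ito, and K.~Kunisch. The primal-dual
active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.},
13:865--888, 2002.

\bibitem{LN} B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron-Frobenius
Theory}. Cambridge University Press, 2012.

\bibitem{RR} M.~Radons and S.~M. Rump. Convergence results for some
piecewise linear solvers. \emph{Optim. Lett.}, 16:1663--1673, 2022.

\bibitem{RT} N.~Ruozzi and S.~Tatikonda. Message-passing algorithms for
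quadratic minimization. \emph{J. Mach. Learn. Res.}, 14:2287--2314, 2013.

\bibitem{Scherrer} B.~Scherrer. Improved and generalized upper bounds on
the complexity of policy iteration. \emph{Math. Oper. Res.}, 41:758--774,
2016. arXiv:1306.0386.

\bibitem{Ye} Y.~Ye. The simplex and policy-iteration methods are strongly
polynomial for the Markov decision problem with a fixed discount rate.
\emph{Math. Oper. Res.}, 36:593--603, 2011.

\bibitem{Zab} D.~Zabaljauregui. A fixed-point policy-iteration-type
algorithm for symmetric nonzero-sum stochastic impulse control games.
arXiv:1909.03574, 2019.

\end{thebibliography}

\end{document}
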